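\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}

\title{A Short Proof of First-Layer Recovery\\ for Neural Networks with Sparse Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sedghi and Anandkumar that
$\ell_1$ optimization recovers the sparse first layer of a feedforward network from the
cross-moment of the label and the score function. Earlier analyses of such programs first
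confine the support of the minimizer and then study a restricted problem. We check one
first-order optimality condition instead, and identifiability needs no further probability
estimate. With $k$ neurons and $n$ inputs, the failure probability is at most
$4k^2e^{-cn/k}$ throughout the stated range of sparsity. In particular, $n\ge Ck\log k$
inputs suffice.
\end{abstract}

\paragraph{Keywords:} Feedforward networks, sparse dictionary learning, $\ell_1$ optimization, method-of-moments.

\section{Introduction}

Fitting a neural network is a non-convex problem, but some of the weights can be read off
from moments. \citet{SA} observed that the correlation between the label and the score
function of the input has the same row span as the first weight matrix, under a
nondegeneracy condition. When that matrix is sparse, they extract its rows with the
single-column algorithm of \citet{SWW}. Their main theorem asserts that this succeeds, with
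exponentially small failure probability, for a $k\times n$ Bernoulli$(\theta)$-Gaussian
first layer with $n>c_1k\log^4k$ and $2/k\le\theta\le\alpha/\sqrt k$.

The moment identity is an integration by parts. The difficulty lies in the analysis of the
algorithm, for which they refer to the dictionary learning literature. In this paper, we
prove the whole theorem from first principles, for the same algorithm. The main tools are
the inequalities of Cauchy--Schwarz, Jensen and Markov.

\subsection{Summary of Results}

The algorithm solves one linear program for each column of the weight matrix, and then keeps
the sparsest independent outputs. We give an explicit condition under which a column
\emph{selects} a row, and we prove two probability estimates. First, the directional
derivative of the objective at each row is never much below its mean. Second, a random
column selects a given row with probability of order $1/k$.

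The first estimate shows that a selecting column makes its program return the selected row.
The second shows that every row is selected. The selecting columns also force a combination
of several rows to have more nonzero entries than each row it involves, so the last stage of
the algorithm discards all other outputs.

The argument gives somewhat more than the original statement. It needs only
$n\ge Ck\log k$, and it allows $\theta$ up to a constant multiple of $\sqrt{(\log k)/k}$.
Like the original, it concerns the exact moment matrix and does not address estimation from
finitely many labeled samples.

\subsection{Related Work}

In our notation, \citet[Theorem~8 of the arXiv version]{SWW} analyze the single-column
algorithm for $n>Ck^2\log^2k$ and $2/k\le\theta\le\alpha/\sqrt{k\log k}$. The bound
$k\log^4k$ comes from \citet{LV}, who treat a two-column variant; \citet{BN} point out gaps
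in that analysis. \citet{Ad} and \citet{BN} reach $n\ge Ck\log k$ and
$\theta\le\alpha/\sqrt k$ by solving a program for every \emph{pair} of columns. Their
results cover subgaussian entries, which ours do not. We know of no earlier complete proof
for the single-column algorithm in the range stated by \citet{SA}.

These works follow one scheme, with four separate estimates: (i) the rows are the sparsest
vectors in their span; (ii) the minimizer is supported inside the support of the constraint
vector; (iii) the program restricted to that support has a $1$-sparse solution; (iv) suitable
constraint vectors occur. The simplest version we know is that of \citet{Ad}. It proves (ii)
and (iv), and imports (i), (iii) and a first-moment bound from \citet{SWW}. In our proof, one
inequality replaces (ii) and (iii), and what is needed from (i) follows from (iv). There are
no nets, no chaining, no conditioning on random submatrices and no imported lemmas.

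Several ingredients are borrowed. The change of variables is from \citet{SWW}. The use of
symmetrization and contraction over the $\ell_1$ ball is due to \citet{Ad}, who also finds
suitable columns by thresholding at a quantile. The contraction principle itself is classical
\citep[Theorem~4.12]{LT}, and we include a proof of the case we need. First-order conditions
were used for local identifiability of dictionaries by \citet{GS} and \citet{WY}; our
inequality~\eqref{eq:mean} is an estimate for the dual norm studied in the latter paper.
That expansion and generic entries imply identifiability is an idea of \citet{AHJK}.

\section{Moments of a Neural Network}

\subsection{Feedforward network with one hidden layer}

Let $x\in\R^n$ be the input, with density $p$, and let $y$ be the label vector. The first
layer has weights $A_1\in\R^{k\times n}$, and
\begin{equation}\label{eq:model}
\E[y\mid x]=F(A_1x).
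\end{equation}
For one hidden layer, $F(u)=\sigma_2(A_2\sigma_1(u))$, where $\sigma_1,\sigma_2$ are the
activation functions.

Like \citet{SA}, we work throughout under the regularity conditions of Stein's lemma
\citep{Stein}. The map $F$ is continuously differentiable, and so is $p$ on the open set
$\Omega=\{p>0\}$. The product $F(A_1x)p(x)$ tends to zero at the boundary of $\Omega$ and at
infinity, and the expectations in~\eqref{eq:MB} below exist.

\subsection{Method-of-moments: the label and the score function}

Writing $F'$ for the Jacobian, put
\begin{equation}\label{eq:MB}
M=\E\big[y\,(\nabla\log p(x))^\top\big],\qquad B=\E[F'(A_1x)].
\end{equation}

\begin{theorem}[\citealp{SA}]\label{thm:stein}
In the model~\eqref{eq:model}, $M=-BA_1$.
\end{theorem}

\begin{proof}
Let $f(x)=F(A_1x)$. Integrating along lines parallel to the $j$-th axis gives
$\int_\Omega\partial_j(fp)=0$. Hence
$Me_j=\int_\Omega f\,\partial_jp=-\int_\Omega(\partial_jf)\,p=-BA_1e_j$.
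\end{proof}

\section{Learning the Weight Matrix}

Let $A$ be a $k\times n$ Bernoulli$(\theta)$-Gaussian matrix, with $k\ge2$. This means that
its columns $a^1,\dots,a^n$ are independent copies of $a=(\chi_lg_l)_{l\in[k]}$, where the
$\chi_l\sim\text{Bernoulli}(\theta)$ and $g_l\sim\mathcal N(0,1)$ are all independent. We
write $g$ for a standard Gaussian, $\mu=\E|g|=\sqrt{2/\pi}$, and $\|\cdot\|_0$ for the number
of nonzero entries. Logarithms are natural.

\begin{algorithm}[t]
\caption{Single-column sparse dictionary learning \citep{SWW}; Algorithm~2 of \citet{SA}}
\label{alg}
\begin{algorithmic}[1]
\STATE For each $j\in[n]$ with $Me_j\ne0$, take any minimizer of $\|w^\top M\|_1$ subject to
$(Me_j)^\top w=1$, and record the candidate $w^\top M$.
\STATE Scan the candidates in order of increasing $\|\cdot\|_0$, with ties in any order. Keep
each one that is outside the span of those already kept, until there are $k$.
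\STATE Return the kept vectors, scaled to unit length.
\end{algorithmic}
\end{algorithm}

Suppose $M=GA$, where $G$ has full column rank. Then $z=G^\top w$ ranges over all of $\R^k$.
So the $j$-th candidate in Algorithm~\ref{alg} is $z^\top A$, where $z$ solves
\begin{equation}\label{eq:lp}
\text{minimize}\quad\|z^\top A\|_1\quad\text{subject to}\quad b^\top z=1,
\end{equation}
with $b=a^j$. The matrix $G$ plays no further role.

\paragraph{Identifiability}
Say that a vector $b$ \emph{peaks at} $i$ if $|b_i|>|b_l|$ for all $l\ne i$.

\begin{lemma}\label{lem:ident}
The following holds almost surely. If, for all $l\ne i$, at least two columns of $A$ peak at
$l$ and vanish at $i$, then
\begin{equation}\label{eq:ident}
\|z^\top A\|_0\ \ge\ \|e_i^\top A\|_0+\|z\|_0-1\qquad\text{whenever }z_i\ne0.
\end{equation}
\end{lemma}

\begin{proof}
For $S\subseteq[k]$, let $a^j_S\in\R^S$ be the restriction of $a^j$, and let $V$ be the span
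of some of the other restricted columns. Given its support and the other columns, $a^j_S$ has
a density on a coordinate subspace. So, almost surely, $a^j_S\in V$ only if $V$ contains that
whole subspace. This holds simultaneously for the finitely many choices of $S$, $j$ and the
other columns.

Now let $z$ have support $S$, and consider the nonzero $a^j_S$ that are orthogonal to $z_S$.
If one of them were in the span of the others, that span would contain some $e_l$ with
$l\in S$, forcing $z_l=0$. So they are linearly independent, and there are at most $|S|-1$ of
them. On the other hand, $a^j_S\ne0$ for the $\|e_i^\top A\|_0$ columns that are nonzero at
$i$, and for two further columns peaking at each $l\in S\setminus\{i\}$. Thus
$\|z^\top A\|_0\ge\|e_i^\top A\|_0+2(|S|-1)-(|S|-1)$.
\end{proof}

\paragraph{$\ell_1$ optimization}
The derivative of the objective of~\eqref{eq:lp} at $e_i$, in the direction $h\in\R^k$, is
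\[
D_i(h)=\sum_{j=1}^n\phi_i(h,a^j),\qquad
\phi_i(h,a)=\begin{cases}\sign(a_i)\,h^\top a,&a_i\ne0,\\ |h^\top a|,&a_i=0.\end{cases}
\]
Comparing term by term, we have
\begin{equation}\label{eq:convex}
\|(e_i+h)^\top A\|_1\ \ge\ \|e_i^\top A\|_1+D_i(h).
\end{equation}
The mean of $D_i(h)$ is
\begin{equation}\label{eq:Dbar}
\bar D_i(h)=n\mu\theta\,h_i+n(1-\theta)\,\E\Big|\sum_{l\ne i}h_la_l\Big|.
\end{equation}
Put $s=\theta k$ and $\eta=1/(100\sqrt s)$, and let $\mathcal E_i$ be the event that
\[
D_i(h)\ \ge\ \bar D_i(h)-\eta\,n\mu\theta\,\|h\|_1\qquad\text{for all }h\in\R^k.
\]

\begin{definition}[Selecting vector]
A vector $b$ \emph{selects} $i$ if $b_i\ne0$, the numbers $\gamma_l=|b_l/b_i|+3\eta$ for
$l\ne i$ are all less than $1$, and
\[
\theta\sum_{l\ne i}\frac{\gamma_l^2}{1-\gamma_l^2}\ \le\ 1.
\]
In particular, such a vector peaks at $i$.
\end{definition}

\begin{lemma}\label{lem:lp}
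Suppose that $\theta\le\eta$ and that $\mathcal E_i$ holds. Then, for every $b$ that selects
$i$, the unique solution of~\eqref{eq:lp} is $e_i/b_i$.
\end{lemma}

\begin{proof}
Fix $b$ and $h$. All sums below omit the index $i$. Put $v_l=\gamma_l/\sqrt{1-\gamma_l^2}$,
so that $\theta\sum_mv_m^2\le1$. We integrate out the Gaussians, apply Cauchy--Schwarz
(with $0/0=0$), and then apply Jensen's inequality to the $l$-th term given $\chi_l=1$:
\begin{equation}\label{eq:mean}
\begin{aligned}
\E\Big|\sum_lh_la_l\Big|
=\mu\,\E\Big(\sum_l\chi_lh_l^2\Big)^{1/2}
&\ge\mu\sum_l\E\,\frac{\chi_lv_l|h_l|}{(\sum_m\chi_mv_m^2)^{1/2}}\\
&\ge\mu\theta\sum_l\frac{v_l|h_l|}{(v_l^2+1)^{1/2}}
=\mu\theta\sum_l\gamma_l|h_l|.
\end{aligned}
\end{equation}
Every feasible point has the form $(e_i+h)/b_i$ with $b^\top h=0$. Then
$|h_i|\le\sum_l\rho_l|h_l|$, where $\rho_l=|b_l/b_i|<1$. By $\mathcal E_i$, \eqref{eq:Dbar}
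and~\eqref{eq:mean},
\[
\frac{D_i(h)}{n\mu\theta}
\ \ge\ -(1+\eta)|h_i|+\sum_l\big((1-\theta)\gamma_l-\eta\big)|h_l|
\ \ge\ \sum_l\big(2\eta-\theta\gamma_l-\eta\rho_l\big)|h_l|.
\]
All coefficients on the right are positive, so $D_i(h)>0$ unless $h=0$. Now
apply~\eqref{eq:convex}.
\end{proof}

The lemma holds for all selecting vectors at once, so $b$ may be a column of $A$.

\subsection{Guarantees for learning first layer weights}

The assumptions are those of \citet{SA}, with the same numbering.

\paragraph{Assumptions}
\begin{enumerate}
\item[A.1] \textbf{Elementwise first layer:} $\sigma_1$ acts on each coordinate separately.
\item[A.2] \textbf{Nondegeneracy:} The columns of
$B=\E[\sigma_2'(A_2\sigma_1(A_1x))A_2\Diag(\sigma_1'(A_1x))]$ are linearly independent.
\item[A.3] \textbf{Score function:} The input has a score function $\nabla\log p$.
\item[A.4] \textbf{Input dimension:} $n>c_1k\log^4k$.
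\item[A.5] \textbf{Sparse connectivity:} $A_1=A$, with $2/k\le\theta\le\alpha/\sqrt k$.
\item[A.6] \textbf{Normalization:} The rows of $A_1$ have unit length.
\end{enumerate}

Assumption A.6 is optional. When it is imposed, A.5 describes the weights before
normalization. In either case $A_1=\Lambda A$ with $\Lambda$ diagonal and invertible, provided
that no row vanishes.

The matrix $B$ in A.2 depends on $A_1$. This causes no difficulty, because our exceptional
event depends on $A$ alone, and outside it the algorithm succeeds for every $B$ of full column
rank.

For the constants in A.4 and A.5, we may take $c_1=8/c$ and $\alpha=1/25$, where $c=10^{-6}$.
We have not optimized them, and Remark~\ref{rem:range} treats arbitrary values. The bounds on
$\theta$ in A.5 then imply the weaker condition
\begin{equation}\label{eq:range}
s\ge2,\qquad\theta s\le\frac{\log s}{400},
\end{equation}
which is all that we use. Note that~\eqref{eq:range} gives $\theta\le\eta\le1/100$.

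\begin{theorem}\label{thm:main}
Under Assumptions A.1--A.5, Algorithm~\ref{alg} returns exactly the normalized rows of $A_1$,
up to order and signs, with probability at least $1-e^{-cn/(2k)}$. If A.4 is dropped and the
bounds on $\theta$ are relaxed to~\eqref{eq:range}, it does so with probability at least
$1-4k^2e^{-cn/k}$.
\end{theorem}

\begin{proof}
The second statement implies the first, since $4k^2\le k^4\le e^{cn/(2k)}$ once
$n\ge(8/c)k\log k$. To prove it, we may assume $n\ge2$. By Theorem~\ref{thm:stein} and A.2,
$M=GA$ with $G=-B\Lambda$ of full column rank.

We use Propositions~\ref{prop:dev} and~\ref{prop:select} below. Fix two disjoint sets of
$\lfloor n/2\rfloor\ge n/3$ columns. Outside an event of probability at most
\[
2k^2e^{-cn/k}+2k^2\Big(1-\frac1{36k}\Big)^{n/3}\ \le\ 4k^2e^{-cn/k},
\]
every $\mathcal E_i$ holds and, for all $l\ne i$, each of the two sets contains a column that
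selects $l$ and vanishes at $i$. By Lemma~\ref{lem:lp}, the candidates then include a nonzero
multiple of every row of $A$. By Lemma~\ref{lem:ident}, inequality~\eqref{eq:ident} holds.
Since no row is zero, it follows in particular that the rows are linearly independent.

Consider a candidate $z^\top A$ with $\|z\|_0\ge2$. By~\eqref{eq:ident}, every row $i$ with
$z_i\ne0$ is strictly sparser, so a multiple of it is scanned earlier. These rows therefore lie
in the span of the vectors already kept, and the candidate is discarded. Hence only multiples
of rows are kept, one for each row.
\end{proof}

\begin{proposition}[The derivative is not far below its mean]\label{prop:dev}
Under~\eqref{eq:range}, each event $\mathcal E_i$ fails with probability at most $2ke^{-cn/k}$.
\end{proposition}

\begin{proof}
All suprema are over the unit ball of $\ell_1$. We start with the contraction step. Let
$U,\psi,L$ be bounded functions on the ball with $|\psi|\le|L|$ and
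$|\psi(h)-\psi(h')|\le|L(h)-L(h')|$. Put $P_\pm=\sup(U\pm\psi)$ and $Q_\pm=\sup(U\pm L)$. Then
\begin{gather*}
\max P_\pm\le\sup(U+|L|)=\max Q_\pm,\\
P_++P_-\le\sup_{h,h'}\big(U(h)+U(h')+|L(h)-L(h')|\big)=Q_++Q_-.
\end{gather*}
It follows that
\begin{equation}\label{eq:contract}
e^{P_+}+e^{P_-}\le e^{Q_+}+e^{Q_-}.
\end{equation}
Indeed, this is clear if $\min P_\pm\le\min Q_\pm$. Otherwise both $P_\pm$ lie between $Q_-$
and $Q_+$, where the exponential is below its increasing chord.

Let $Z=\sup(\bar D_i-D_i)$ and $\lambda=\eta\mu/8$. Let $\tilde a^j$ be independent copies of
the columns, and let $\varepsilon_j$ be independent uniform signs. Then
\begin{align*}
\E e^{\lambda Z}
&\le\E\exp\Big(\lambda\sup_h\sum_j\varepsilon_j\big(\phi_i(h,\tilde a^j)-\phi_i(h,a^j)\big)\Big)
&&\text{(Jensen, symmetry)}\\
&\le\E\exp\Big(2\lambda\sup_h\sum_j\varepsilon_j\phi_i(h,a^j)\Big)
&&\text{(Cauchy--Schwarz)}\\
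&\le\E\exp\Big(2\lambda\sup_h\sum_j\varepsilon_jh^\top a^j\Big).
\end{align*}
The last step applies~\eqref{eq:contract} to one sign at a time, given the columns and the
other signs, with $\psi(h)=2\lambda\phi_i(h,a^j)$ and $L(h)=2\lambda h^\top a^j$. The final
supremum is attained at one of the $2k$ points $\pm e_l$, so
\[
\E e^{\lambda Z}\le2k\big(1-\theta+\theta e^{2\lambda^2}\big)^n\le2k\,e^{4\lambda^2\theta n}.
\]
Markov's inequality gives $\Prob(Z>\eta n\mu\theta)\le2k\exp(-\mu^2\eta^2\theta n/16)$. Since
$\eta^2\theta=10^{-4}/k$, the claim follows by positive homogeneity in $h$.
\end{proof}

\begin{proposition}[Selecting columns are common]\label{prop:select}
Under~\eqref{eq:range}, for all $i\ne m$, the random column $a$ selects $i$ and vanishes at $m$
with probability at least $1/(36k)$.
\end{proposition}

\begin{proof}
Define $t$ by $\Prob(|g|>t)=1/s$, and let $T=\sqrt{t^2+2}$. The idea is to ask that $|a_i|$
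exceed $T$ and that no other entry exceed $t$ in absolute value. We have
$t\ge\Prob(|g|\le t)\ge1/2$. The elementary bounds
$e^{-T^2}\le\mu e^{-(t+1)^2/2}\le\Prob(|g|>t)\le e^{-t^2/2}$ give
\begin{equation}\label{eq:T}
\log s\ \le\ T^2\ \le\ 2\log s+2\ \le\ 4\sqrt s.
\end{equation}
Substituting $\sqrt{u^2+2}$ for the variable in the Gaussian tail integral, we get
\begin{equation}\label{eq:peak}
\Prob(|a_i|>T)=\theta\mu\int_t^\infty\frac{u}{\sqrt{u^2+2}}\,e^{-1-u^2/2}\,du
\ \ge\ \frac{\theta}{3es}\ \ge\ \frac1{9k}.
\end{equation}

For $l\ne i$, put $\beta_l=|a_l|+3\eta T$. By~\eqref{eq:T}, $9\eta T^2\le1$. So if $|a_l|\le t$,
then $\beta_l^2\le t^2+9\eta T^2\le T^2-1$. If also $|a_i|>T$, then
$\gamma_l=|a_l/a_i|+3\eta\le\beta_l/T<1$ and
\[
\frac{\gamma_l^2}{1-\gamma_l^2}\le\frac{\beta_l^2}{T^2-\beta_l^2}
=\frac1{T^2}\Big(\beta_l^2+\frac{\beta_l^4}{T^2-\beta_l^2}\Big)
\le\frac{\beta_l^2+\beta_l^4}{T^2}.
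\]
It therefore suffices that $|a_i|>T$ and that
\begin{equation}\label{eq:rest}
\max_{l\ne i}|a_l|\le t,\qquad
W:=\frac{\theta}{T^2}\sum_{l\ne i}(\beta_l^2+\beta_l^4)\le1,\qquad a_m=0.
\end{equation}
The first condition in~\eqref{eq:rest} has probability $(1-1/k)^{k-1}\ge1/e$. For the second,
we separate the cases $\chi_l=0$ and $\chi_l=1$ and use $3\eta T\le1$:
\[
\E(\beta_l^2+\beta_l^4)\le18\eta^2T^2+\theta\,\E\big[2(g^2+1)+8(g^4+1)\big]
=18\eta^2T^2+36\theta.
\]
Thus $\E W\le18\eta^2s+36\theta s/T^2<1/10$, by~\eqref{eq:range} and~\eqref{eq:T}. By Markov's
inequality, \eqref{eq:rest} has probability at least $1/e-1/10-\theta>1/4$. It is independent
of $a_i$, so~\eqref{eq:peak} completes the proof.
\end{proof}

\begin{remark}[Range of the parameters]\label{rem:range}
For large $k$, condition~\eqref{eq:range} holds whenever
$2/k\le\theta\le\frac1{35}\sqrt{(\log k)/k}$. Indeed, if $s\le k^{1/3}$ then
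$\theta s\le k^{-1/3}$, and otherwise $\theta s\le(\log k)/1200\le(\log s)/400$. So
Theorem~\ref{thm:main} holds for \emph{any} positive constants $c_1$ and $\alpha$, once $k$ is
large enough. When $\theta$ is a large multiple of $\sqrt{(\log k)/k}$, \citet{SWW} show that
the program is unlikely to return a row.
\end{remark}

\begin{remark}[The exponent]
At $\theta=2/k$, a given row vanishes with probability $(1-2/k)^n\ge e^{-4n/k}$ for $k\ge4$.
So the order $n/k$ of the exponent cannot be improved under A.5.
\end{remark}

\subsection{Extension to deep networks}

A network of depth $d$ has the form~\eqref{eq:model} with
$F(u)=\sigma_d(A_d\,\sigma_{d-1}(\cdots A_2\,\sigma_1(u)))$. Let $\tilde x_r$ be the argument
of $\sigma_r$ when $u=A_1x$. The chain rule gives
\[
B=\E\big[\sigma_d'(\tilde x_d)A_d\cdots\sigma_2'(\tilde x_2)A_2\Diag(\sigma_1'(\tilde x_1))\big].
\]

\paragraph{Assumption B.2 (Nondegeneracy):} The columns of this matrix are linearly independent.

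\begin{theorem}
Under Assumptions A.1, B.2 and A.3--A.6, the conclusions of Theorem~\ref{thm:main} hold for a
network of any depth.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:stein} and B.2, $M=GA$ with $G=-B\Lambda$ of full column rank. The proof of
Theorem~\ref{thm:main} uses nothing else about the network.
\end{proof}

\section{Conclusion}

We derived the recovery theorem from one optimality condition and two probability estimates,
with the same columns serving for both recovery and identifiability. Two questions remain
outside the argument. The first is stability when $M$ is estimated from samples, since counting
exact zeros is then no longer meaningful. The second is which other weight distributions allow
single-column recovery. Our proof needs the largest entry of a column to stand apart from the
others, which fails, for instance, for random signs.

\end{document}
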